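# Picard Iteration in a Moving Frame: Exact Parameter Estimation in Nonlinear Ordinary Differential Equations with Optimal Order of Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study least-squares estimation of the parameters of a nonlinear differential equation when the solution map is accessed only through Picard iteration. The gradient-contractive algorithm of Talitckii and Peet converges linearly to a solution of approximated Karush-Kuhn-Tucker (KKT) conditions, provided that the loss is strongly convex, the time windows are short and the Picard order is large. We show that these restrictions and the approximation error all disappear when the Picard operator is written in a moving frame which is itself updated by Picard iteration. On any horizon and without convexity, the resulting algorithm converges to the set of exact KKT points. Near a nondegenerate minimizer, Picard order one achieves the rate of gradient descent with the exact solution map, over the whole classical range of step sizes. With $n$ derivatives of the vector field, a refined step converges with order $n+1$ for exactly fitted data and, if $n\ge2$, with order $n$ for noisy data. Finally, we prove that no deterministic method using the same information has higher order.

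## 1 Introduction

Models of physical and biological processes are usually known only up to some constants, which must be recovered from sampled outputs. Consider the model

$$\dot{\mathbf u}(t)=f(t,\mathbf u(t),\theta),\qquad \mathbf u(0)=x,\qquad y(t)=g(t,\mathbf u(t),\theta),$$

with measurements $y_i$ taken at times $t_1,\dots,t_{N_s}$. We seek the initial state $x$ and parameters $\theta$ whose trajectory minimizes

$$L=\frac1{2N_s}\sum_{i=1}^{N_s}\|y_i-g(t_i,\mathbf u(t_i),\theta)\|^2. \tag{1}$$

The difficulty is that neither the trajectory nor its gradient is available in closed form.

Talitckii and Peet [1,2] address this with the Picard operator $(\mathcal P_{x,\theta}\mathbf u)(t)=x+\int_0^tf(s,\mathbf u(s),\theta)ds$. They alternate a gradient step on the loss of $\mathcal P^n_{x,\theta}\mathbf u$ with a relaxed Picard step on $\mathbf u$. Their main result [1, Thm. 15] requires the horizon to be cut into windows on which $\mathcal P$ is a contraction, with jumps between windows penalized. It also requires the penalized loss to be strongly convex, uniformly in $\mathbf u$ and $n$. It concludes that, for some step sizes and some sufficiently large $n$, the iteration converges linearly to a fixed point. In general this point does not minimize (1), since both the penalty and the finite value of $n$ introduce a bias.

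In this paper, we apply the Picard operator in coordinates defined by a running estimate of the gradient of the solution map. Each iteration makes one *sweep*, meaning one evaluation of $f$ and its first $n$ derivatives along a curve, and a fixed number of quadratures. There are no windows and no penalty. We prove the following for every horizon (Thms. 8 and 10).

- **Exact convergence without convexity.** Every accumulation point satisfies the exact KKT conditions.
- **No loss of step size or rate.** Let $K_F$ be a Lipschitz constant for the gradient of the true loss. Every step size $\alpha<2/K_F$ is admissible, already for $n=1$. If the loss is $\mu$-strongly convex near an accumulation point, the error decays with factor $\max\{|1-\alpha\mu|,|1-\alpha K_F|\}$, as if the solution map were known.
- **Superlinear convergence.** Under the same local condition, a refined step reaches accuracy $\varepsilon$ in $\log_\kappa\log(1/\varepsilon)+O(1)$ sweeps whenever $\kappa\ge2$. Here $\kappa=n+1$ if the data is fitted exactly and $\kappa=n$ otherwise.
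- **Optimality.** This count is optimal up to the additive constant.

Simultaneous iteration on states, multipliers and parameters is known as one-shot or single-loop optimization [3,4,5]. These methods also have exact limits, and the general theory of Dizon and Valkonen [5] covers nonconvex losses. However, their gradient error is of first order in the preceding steps. This adds a tracking constant to $K_F$ in the step size condition [5, Eqn. (3.6) and Rem. 3.6], and the resulting rates are at best linear. For Picard iteration, the loss in step size can be exponential in the horizon (Prop. 3). The local method of [6] inherits the contraction rate of its forward solver. Quasilinearization [7] is locally fast, but solves linear differential equations at every step. To our knowledge, the last three properties above have not been established for an estimation method based on a fixed number of quadratures per iteration.

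Several of our ingredients are known. Updates that interpolate between Picard and Newton iteration for the forward problem are studied in [8]. Our frame update is the Newton iteration for fundamental matrices used on power series by Bostan et al. [9]. It is related to Fer's expansion (see [10]), and interleaving it with the main iteration follows the idea of Ulm's method [11]. Bolte, Pauwels and Vaiter [12] showed that differentiating one step of a fast solver gives an accurate gradient. We also use Bielecki's weighted norm [13] and standard trust-region arguments [14].

Secs. 2 and 3 define the problem and the algorithm. Sec. 4 proves convergence of a general class of algorithms under three conditions, and Sec. 5 verifies these conditions for the moving frame. Sec. 6 states the main theorem, and Sec. 7 proves the lower bound.

### Notation

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $\|\cdot\|_\infty$ for the supremum norm on $\Gamma=[0,T]$. The projection onto a closed convex set $X$ is $\Pi_X$; it acts pointwise on functions of time. Derivatives $\nabla^jf$ are taken with respect to the state, and we often omit the argument $t$. The letters $C,c$ denote positive constants which are independent of the iteration index and may change from line to line.

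## 2 Formulating the Parameter Estimation Problem

We append $\theta$ to the state, with $\dot\theta=0$. The only unknown is then the initial condition of

$$\dot{\mathbf u}=f(t,\mathbf u),\qquad \mathbf u(0)=x\in X\subset\mathbb R^d .$$

We allow any loss of the form $L(\mathbf u)=\frac12\|G(\mathbf u(t_1),\dots,\mathbf u(t_{N_s}))\|^2$. This includes (1) and, by stacking states, data from several experiments.

**Assumption 1.** The set $X$ is compact and convex, and the following hold for some $n\ge1$.

1. The functions $\nabla^jf$, $0\le j\le n$, are continuous on $\Gamma\times\mathbb R^d$, and $\nabla^nf$ is Lipschitz in the state on bounded sets, uniformly in $t$.
2. $G$ is differentiable with locally Lipschitz Jacobian.
3. For every $x\in X$, the solution $\phi(\cdot,x)$ exists on $\Gamma$ and remains in a given compact convex set $D$.

For $n=1$, these are the regularity and well-posedness requirements of [1]. Any sufficiently large ball may serve as $D$.

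Let $R(x)=G(\phi(t_1,x),\dots,\phi(t_{N_s},x))$. The estimation problem is

$$\min_{x\in X}F(x),\qquad F(x):=L(\phi(\cdot,x))=\tfrac12\|R(x)\|^2. \tag{2}$$

By Gronwall's inequality, $\phi$ and $\nabla_x\phi$ are Lipschitz in $x\in X$, uniformly in $t$. Hence $R$ and $\nabla F$ are Lipschitz on $X$. Let $K_F>0$ be a Lipschitz constant of $\nabla F$.

We call $x^*\in X$ an *exact KKT point* if $\langle\nabla F(x^*),x-x^*\rangle\ge0$ for all $x\in X$. At interior points this is the optimality condition of [1, Prop. 3]. For any $\alpha>0$, the exact KKT points are the zeros of the Lipschitz function

$$\chi(x):=\|x-\Pi_X[x-\alpha\nabla F(x)]\|.$$

### 2.1 Reformulation using a Moving Frame

**Definition 2.** A *frame* is a $C^1$ function $\Phi:\Gamma\to\mathbb R^{d\times d}$ with $\Phi(0)=I$ and $\Phi(t)$ invertible for all $t$. Its *generator* is $B=\dot\Phi\Phi^{-1}$. For a continuous vector field $h$, define

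$$(\mathcal Q^h_{\Phi,x}\mathbf w)(t):=\Phi(t)\Big[x+\int_0^t\Phi(s)^{-1}\big(h(s,\mathbf w(s))-B(s)\mathbf w(s)\big)ds\Big].$$

If $h(t,w)=A(t)w$, we write $\mathcal Q^A_{\Phi,I}$ for the same operator acting on matrix functions with initial value $I$.

This is the Picard operator in the coordinates $\Phi^{-1}\mathbf u$, and $\Phi\equiv I$ gives the usual operator. Differentiation shows that $\mathbf v=\mathcal Q^h_{\Phi,x}\mathbf w$ satisfies

$$\dot{\mathbf v}=B\mathbf v+h(t,\mathbf w)-B\mathbf w,\qquad \mathbf v(0)=x. \tag{3}$$

Thus $\phi(\cdot,x)$ is a fixed point of $\mathcal Q^f_{\Phi,x}$ for every frame. For the particular frame $\Phi=\nabla_x\phi$, we have $B=\nabla f(t,\phi)$, so the derivative of the operator with respect to $\mathbf w$ vanishes at this fixed point. The algorithm is designed to track this frame.

## 3 Gradient Contraction for Parameter Estimation

### 3.1 Limitations of a Fixed Frame

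We first show why the iteration has to be modified. Recall that [1, Alg. 3] is

$$x_{k+1}=\Pi_X\big[x_k-\alpha\nabla_xL(\mathcal P^n_{x}\mathbf u_k)|_{x=x_k}\big],\qquad \mathbf u_{k+1}=(1-\sigma)\mathbf u_k+\sigma\mathcal P_{x_{k+1}}\mathbf u_k. \tag{4}$$

**Proposition 3.** *Consider $\dot{\mathbf u}=-\mathbf u$ with $X=[-1,1]$.*

*a) Let $T<1/2$ and $L(\mathbf u)=\frac14((\mathbf u(0)-1)^2+\mathbf u(T)^2)$. For all $n\ge1$, $\alpha>0$ and $\sigma\in(0,1]$, the fixed point of (4) does not solve Problem (2).*

*b) Let $T>0$ and $L(\mathbf u)=\frac12\mathbf u(T)^2$, so that $K_F=e^{-2T}$. The one-shot iteration with exact sensitivity,*

$$x_{k+1}=x_k-\alpha e^{-T}\mathbf u_k(T),\qquad \mathbf u_{k+1}=\mathcal P_{x_{k+1}}\mathbf u_k,$$

*is unstable whenever $\alpha>e^{-2T}\cdot2/K_F$.*

**PROOF.** a) At a fixed point, $\mathbf u(t)=xe^{-t}$. Also $\nabla_x(\mathcal P_x^n\mathbf u)(T)=q_n:=\sum_{j<n}(-T)^j/j!>0$. The fixed point therefore has $x=1/(1+q_ne^{-T})$, while the minimizer is $1/(1+e^{-2T})$. By the Lagrange form of the Taylor remainder, $q_n\ne e^{-T}$.

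b) The sequence $x_k=z^k$, $\mathbf u_k(t)=z^ke^{-t/z}$ satisfies this linear iteration if $z-1+\alpha e^{-T-T/z}=0$. The left side equals $\alpha-2>0$ at $z=-1$ and tends to $-\infty$ as $z\to-\infty$. Hence there is a root $z<-1$. ∎

### 3.2 A Moving-Frame Gradient-Contractive Algorithm

Given a surrogate $m_k$ of $F$ and a radius $\Delta_k$, let $X_k=\{x\in X:\|x-x_k\|\le\Delta_k\}$ and

$$p_k=\Pi_X[x_k-\alpha\nabla m_k(x_k)]-x_k,\qquad \tau_k=\min\{1,\Delta_k/\|p_k\|\},\qquad \bar x_k=x_k+\tau_kp_k,$$

with $\tau_k=1$ if $p_k=0$. The *plain step* is $x_{k+1}=\bar x_k$. A *refined step* is any $x_{k+1}\in X_k$ satisfying

$$m_k(x_{k+1})\le m_k(\bar x_k),\qquad \langle\nabla m_k(x_{k+1}),x-x_{k+1}\rangle\ge0\quad\forall x\in X_k. \tag{5}$$

For example, any minimizer of $m_k$ on $X_k$ qualifies. A run uses the same type of step throughout, with parameters

$$0<\alpha<2/K_F,\qquad \Delta_k=\Delta_0(k+1)^{-\gamma},\qquad \Delta_0>0,\qquad \tfrac12\le\gamma<1. \tag{6}$$

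For refined steps with $n=1$, we require $\gamma>1/2$ as part of (6).

**Algorithm 1 (Moving-Frame Gradient-Contractive Algorithm).**

INPUT: $x_0\in X$ and a continuous $\mathbf u_0:\Gamma\to D$. Set $S_{-1}=\Phi_{-1}\equiv I$.

REPEAT for $k=0,1,\dots$

1. *Sweep.* Let $f_k(t,\cdot)$ be the Taylor polynomial of degree $n$ of $f(t,\cdot)$ at $\mathbf u_k(t)$. Let $A_k(t)=\nabla f(t,\mathbf u_k(t))$.
2. *Frame.* Set $S_k=(\mathcal Q^{A_k}_{\Phi_{k-1},I})^nS_{k-1}$. If $S_k$ is a frame and $\|A_k-\dot S_kS_k^{-1}\|_\infty\le\|A_k\|_\infty$, set $\Phi_k=S_k$. Otherwise set $\Phi_k\equiv I$.
3. *Gradient.* Obtain $x_{k+1}$ by a plain or refined step on $m_k(x)=L\big((\mathcal Q^{f_k}_{\Phi_k,x})^n\mathbf u_k\big)$.
4. *Contraction.* Set $\mathbf u_{k+1}=(\Pi_D\mathcal Q^{f_k}_{\Phi_k,x_{k+1}})^n\mathbf u_k$.

Only Step 1 evaluates $f$, and $\dot S_k$ is given explicitly by Eqn. (3). The argument of $L$ in Step 3 is a polynomial in $x$, whose coefficients require a number of quadratures depending only on $n$ and $d$. A refined step is therefore a finite-dimensional problem involving no further integration.

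For $n=1$, this polynomial is affine and the whole iteration requires one matrix quadrature and one vector quadrature. If we also fix $\Phi_k\equiv I$, take plain steps, and drop the radius and $\Pi_D$, we recover (4) with $n=\sigma=1$.

## 4 Convergence of Algorithms with Higher-Order Tracking

In this section, the surrogates are arbitrary. Their accuracy is described by numbers $\xi_k$, which will later measure the error in the trajectory and the frame. We write $a_k=\|x_{k+1}-x_k\|$, so that $a_k\le\Delta_k$.

**Theorem 4.** *Let $x_k$ be generated by plain or refined steps on $C^1$ functions $m_k$, with parameters (6). Suppose that there are $\xi_k\ge0$ such that, for all $k$:*

1) *$\|\nabla m_k(x)-\nabla F(x)\|\le C\zeta^n(\zeta+\|R(x)\|)$ for all $x\in X$, where $\zeta=\xi_k+\|x-x_k\|$;*
2) *$\xi_{k+1}\le C(\xi_k+a_k)^{n+1}$;*
3) *$\xi_k\le C\Delta_k$.*

*Then:*

*a) $F(x_k)$ converges, $\chi(x_k)\to0$, and $\min_{j\le k}\chi(x_j)\le C(k+1)^{\gamma-1}$.*

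*Suppose also that $F$ is $\mu$-strongly convex on $X_*$, the intersection of $X$ with a ball centered at an accumulation point $x^*$. Let $E_k=\|x_k-x^*\|+\xi_k$. Then $E_k\to0$, and:*

*b) For plain steps, $E_k\le C\nu^k$ for any $\nu\in(0,1)$ with $\nu\ge\max\{|1-\alpha\mu|,|1-\alpha K_F|\}$.*

*c) Let $\kappa=n+1$ if $F(x^*)=0$, and $\kappa=n$ otherwise. For refined steps with $\kappa\ge2$, we have $E_{k+1}\le CE_k^\kappa$ for all large $k$.*

**PROOF.** We first derive a descent inequality and deduce a). We then show that $x^*$ eventually lies well inside $X_k$, after which the local rates follow. Write $F_k=F(x_k)$ and $\chi_k=\chi(x_k)$. Conditions 1)–3) give

$$\|\nabla m_k(x_k)-\nabla F(x_k)\|\le C\xi_k,\qquad \xi_k\le C\Delta_k^{n+1}\le C\Delta_k^2. \tag{7}$$

**Descent.** The projection inequality gives $\langle\nabla m_k(x_k),p_k\rangle\le-\|p_k\|^2/\alpha$. Using (7), $\tau_k\le1$ and $\tau_k\|p_k\|\le\Delta_k$, we obtain

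$$F(\bar x_k)\le F_k-\Big(\frac1\alpha-\frac{K_F}2\Big)\|p_k\|\min\{\|p_k\|,\Delta_k\}+C\Delta_k^3 .$$

By (7), $\|p_k\|$ and $\chi_k$ differ by at most $C\Delta_k^2$. The function $s\mapsto s\min\{s,\Delta_k\}$ is $2\Delta_k$-Lipschitz on $s\ge0$, so we may replace $\|p_k\|$ by $\chi_k$ in this inequality.

For a refined step, integrate $\nabla F-\nabla m_k$ along the segment from $\bar x_k$ to $x_{k+1}$. Condition 1) and (5) give

$$F_{k+1}\le F(\bar x_k)+C\Delta_k^{n+1}(\Delta_k+\|R(x_k)\|).$$

For either type of step, therefore,

$$F_{k+1}\le F_k-c\chi_k\min\{\chi_k,\Delta_k\}+\beta_k. \tag{8}$$

Here $\beta_k=C\Delta_k^2(\Delta_k+\|R(x_k)\|)$ for refined steps with $n=1$, and $\beta_k=C\Delta_k^3$ in all other cases. By (6), $\sum\beta_k<\infty$.

**Stationarity.** The sequence $F_k+\sum_{j\ge k}\beta_j$ is nonnegative and nonincreasing. Hence $F_k$ converges and $\sum_k\chi_k\min\{\chi_k,\Delta_k\}\le C$. In particular, $s=\min_{j\le k}\chi_j$ satisfies $(k+1)s\min\{s,\Delta_k\}\le C$. Since $\gamma\ge1/2$, this gives $s\le C(k+1)^{\gamma-1}$.

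Fix $\varepsilon>0$. The sum of $\Delta_k$ over indices with $\chi_k\ge\varepsilon$ is finite, whereas $\sum_k\Delta_k=\infty$. So if $\chi_k\ge\varepsilon$, there is a first $l>k$ with $\chi_l<\varepsilon$. Since $\chi$ is Lipschitz,

$$\chi_k\le\varepsilon+C\sum_{j=k}^{l-1}\Delta_j\le\varepsilon+C\sum_{j\ge k,\ \chi_j\ge\varepsilon}\Delta_j .$$

The last sum tends to zero as $k\to\infty$. Thus $\limsup\chi_k\le\varepsilon$, which proves a).

**Convergence to $x^*$.** By a), every accumulation point is an exact KKT point. Strong convexity then gives, for $x\in X_*$,

$$\langle\nabla F(x),x-x^*\rangle\ge\mu\|x-x^*\|^2,\qquad F(x)-F(x^*)\ge\tfrac\mu2\|x-x^*\|^2. \tag{9}$$

Hence $x^*$ is the only KKT point in $X_*$. The accumulation points of a bounded sequence with $a_k\to0$ form a connected set. Therefore $\delta_k:=\|x_k-x^*\|\to0$, and so $E_k\to0$.

For large $k$, the point $x^+=\Pi_X[x_k-\alpha\nabla F(x_k)]$ lies in $X_*$. The projection inequality gives $\alpha\langle\nabla F(x_k),x^+-x^*\rangle\le\chi_k\|x^+-x^*\|$. Combining this with (9) at $x^+$, we find $\mu\|x^+-x^*\|\le(K_F+1/\alpha)\chi_k$. Consequently,

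$$\chi_k\ge c\,\delta_k. \tag{10}$$

**Reaching $\delta_k\le\Delta_k/4$.** In both b) and c), we have $\beta_k\le C\Delta_k^2(\Delta_k+\delta_k)$, because c) with $n=1$ requires $R(x^*)=0$. If $k$ is large and $\delta_k>\Delta_k/4$, then (8) and (10) give $F_{k+1}\le F_k-c\Delta_k\delta_k$. Since $F$ is Lipschitz, it follows that

$$F_{k+1}-F(x^*)\le(1-c\Delta_k)(F_k-F(x^*)).$$

If this held for all large $k$, then $F_k-F(x^*)\le C\exp(-ck^{1-\gamma})$. This contradicts the bound $F_k-F(x^*)\ge\mu\Delta_k^2/32$ from (9). Thus $\delta_k\le\Delta_k/4$ for arbitrarily large $k$. We show next that this inequality persists.

**Plain Steps.** Since $\Pi_X$ ignores components normal to the affine hull of $X$, we may work in this hull. On $X_*$, the map $x\mapsto x-\alpha\nabla F(x)$ is Lipschitz, and almost everywhere its Jacobian is symmetric with eigenvalues in $[1-\alpha K_F,1-\alpha\mu]$. It is therefore $\nu$-Lipschitz. By (7), there is $C_1>0$ with

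$$\|x_k+p_k-x^*\|\le\nu\delta_k+C_1\xi_k .$$

Let $k$ be large with $\delta_k\le\Delta_k/4$. Then $\|p_k\|\le2\delta_k+C_1\xi_k\le\Delta_k$, so $\tau_k=1$ and

$$\delta_{k+1}\le\nu\delta_k+C_1\xi_k\le\nu\Delta_k/4+C\Delta_k^2\le\Delta_{k+1}/4 .$$

By induction, this holds at all later iterations. Since $a_k\le\delta_k+\delta_{k+1}\le CE_k$, Condition 2) gives $\xi_{k+1}\le CE_k^2$. Hence $V_k=\delta_k+C_1\xi_k/\nu$ satisfies

$$V_{k+1}\le\nu V_k(1+CV_k).$$

As $V_k\le C\Delta_k\to0$, eventually $V_{k+1}\le\frac{1+\nu}2V_k$, so $V_k$ is summable. The product $\prod(1+CV_k)$ therefore converges, and $V_k\le C\nu^k$. This proves b).

**Refined Steps.** Again let $k$ be large with $\delta_k\le\Delta_k/4$. Then $x^*\in X_k$, so (5) and (9) imply

$$\mu\delta_{k+1}^2\le\langle\nabla F(x_{k+1})-\nabla m_k(x_{k+1}),x_{k+1}-x^*\rangle .$$

Apply Condition 1), using $\|R(x_{k+1})\|\le C\delta_{k+1}$ when $F(x^*)=0$. We obtain

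$$\delta_{k+1}\le C(E_k+\delta_{k+1})^\kappa .$$

Here $E_k+\delta_{k+1}\le C\Delta_k$ and $\kappa\ge2$. Thus $\delta_{k+1}\le C\Delta_k^2\le\Delta_{k+1}/4$, and the argument applies at all later iterations. The same bound gives $\delta_{k+1}\le\frac12(E_k+\delta_{k+1})$, so $\delta_{k+1}\le E_k$ and hence $\delta_{k+1}\le CE_k^\kappa$. Finally, Condition 2) gives $\xi_{k+1}\le CE_k^{n+1}$. This proves c). ∎

**Remark 1.** If $X_*=X$, then (9) and (10) hold from the start. Every threshold on $k$ in the proof, including the time needed to reach $\delta_k\le\Delta_k/4$, is then bounded in terms of the problem, the parameters (6) and the constants in Conditions 1)–3).

## 5 Contraction and Accuracy of the Picard Operator in a Moving Frame

We now verify Conditions 1)–3) for Alg. 1 under Assumption 1. No constant in this section depends on $x_0$ or $\mathbf u_0$.

Choose $K\ge1$ which bounds, on $\Gamma\times D$, the Jacobian of every Taylor polynomial of degree $n$ of $f(t,\cdot)$ centered in $D$. In particular, $\|\nabla f\|\le K$ and $\|\nabla f_k\|\le K$ on $\Gamma\times D$. Let $B_k$ be the generator of $\Phi_k$. The test in Step 2 ensures that

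$$b_k:=\|A_k-B_k\|_\infty\le K,\qquad \|B_k\|_\infty\le2K. \tag{11}$$

We use the norm $\|\mathbf v\|_K=\sup_{t\in\Gamma}e^{-12Kt}\|\mathbf v(t)\|$, which is equivalent to $\|\cdot\|_\infty$. If $\dot{\mathbf v}=B\mathbf v+\mathbf q$ and $\|B\|_\infty\le2K$, then

$$\|\mathbf v(t)\|\le e^{2Kt}\|\mathbf v(0)\|+\int_0^te^{2K(t-s)}\|\mathbf q(s)\|ds .$$

Hence, for both vector and matrix functions,

$$\|\mathbf v\|_K\le\|\mathbf v(0)\|+\frac{\|\mathbf q\|_K}{10K}. \tag{12}$$

The tracking error is defined as

$$\xi_k=e_k+r_k,\qquad e_k=\|\mathbf u_k-\phi(\cdot,x_k)\|_K,\qquad r_k=\|\dot S_k-A_kS_k\|_K .$$

### 5.1 Contraction of the Frame Update

The first lemma shows that the frame update is a contraction however poor the current frame is, and has order $n+1$ once the frame is accurate.

**Lemma 5.** *Let $\eta_k=\|\mathbf u_{k+1}-\mathbf u_k\|_K$. Then $r_k\le K$, $b_k\le Cr_k$, and*

$$r_{k+1}\le\tfrac12r_k+C\eta_k,\qquad r_{k+1}\le C(r_k+\eta_k)^{n+1}.$$

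**PROOF.** Consider one step $S^+=\mathcal Q^A_{\Phi,I}S$, where $S$ is $C^1$, $S(0)=I$ and $\|B\|_\infty\le2K$. Let $\rho=\dot S-AS$ and $\rho^+=\dot S^+-AS^+$. By Eqn. (3),

$$\tfrac{d}{dt}(S^+-S)=B(S^+-S)-\rho,\qquad \rho^+=(B-A)(S^+-S).$$

So (12) gives $\|\rho^+\|_K\le\|A-B\|_\infty\|\rho\|_K/(10K)$. Applying this $n$ times, we obtain

$$r_{k+1}\le\Big(\frac{\|A_{k+1}-B_k\|_\infty}{10K}\Big)^n\big(r_k+\|A_{k+1}-A_k\|_\infty\|S_k\|_K\big). \tag{13}$$

This also holds for $k=-1$, with $A_{-1}=B_{-1}=0$ and $r_{-1}=0$.

By (11), the first factor in (13) is at most $0.3$. By (12), $\|S_k\|_K\le1+r_k/(10K)$. Since $\|A_{k+1}-A_k\|_\infty\le2K$, we get $r_{k+1}\le0.36\,r_k+0.6K$. Induction yields $r_k\le K$ and $\|S_k\|_K\le2$.

Next, let $Y$ solve $\dot Y=A_kY$, $Y(0)=I$. Then $\|Y^{-1}\|_\infty\le e^{KT}$, and (12) gives $\|S_k-Y\|_\infty\le Cr_k$. Hence there is $c_0>0$ such that $r_k\le c_0$ implies that $S_k$ is a frame with $\|S_k^{-1}\|_\infty\le2e^{KT}$. In that case, Step 2 gives

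$$b_k=\min\big\{\|(\dot S_k-A_kS_k)S_k^{-1}\|_\infty,\ \|A_k\|_\infty\big\}\le Cr_k .$$

If instead $r_k>c_0$, then $b_k\le K\le Kr_k/c_0$.

Finally, $\|A_{k+1}-A_k\|_\infty\le C\eta_k$, and therefore $\|A_{k+1}-B_k\|_\infty\le\min\{3K,\,C(r_k+\eta_k)\}$. Substituting these two bounds in (13) proves the two recursions. ∎

### 5.2 Accuracy of Picard Iterates and their Gradients

**Lemma 6.** *Fix $k$ and $x\in X$. Let $\mathbf z=\phi(\cdot,x)$, $\mathcal Q=\mathcal Q^{f_k}_{\Phi_k,x}$ and $\zeta=\xi_k+\|x-x_k\|$. Then*

$$\|(\Pi_D\mathcal Q)^n\mathbf u_k-\mathbf z\|_K\le\tfrac12\|\mathbf u_k-\mathbf z\|_K, \tag{14}$$

$$\|(\Pi_D\mathcal Q)^n\mathbf u_k-\mathbf z\|_\infty+\|\mathcal Q^n\mathbf u_k-\mathbf z\|_\infty\le C\zeta^{n+1}, \tag{15}$$

$$\|\nabla_x\mathcal Q^n\mathbf u_k-\nabla_x\phi(\cdot,x)\|_\infty\le C\zeta^n. \tag{16}$$

**PROOF.** Let $\mathbf w_0=\mathbf u_k$, and let $\mathbf w_j$ denote either the projected or the unprojected iterates. By (3), $\mathbf v=\mathcal Q\mathbf w_j-\mathbf z$ satisfies $\mathbf v(0)=0$ and

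$$\dot{\mathbf v}=B_k\mathbf v+\mathbf q_j,\qquad \mathbf q_j=f_k(\mathbf w_j)-f(\mathbf z)-B_k(\mathbf w_j-\mathbf z).$$

Since $\mathbf z(t)\in D$, projection does not increase the distance to $\mathbf z$. In both cases, (12) gives

$$\|\mathbf w_{j+1}-\mathbf z\|_K\le\|\mathbf q_j\|_K/(10K). \tag{17}$$

The projected iterates lie in $D$. Using $f_k(\mathbf u_k)=f(\mathbf u_k)$, we have for these iterates, pointwise in $t$,

$$\|\mathbf q_j\|\le K\|\mathbf w_j-\mathbf u_k\|+K\|\mathbf u_k-\mathbf z\|+2K\|\mathbf w_j-\mathbf z\|\le3K\|\mathbf w_j-\mathbf z\|+2K\|\mathbf u_k-\mathbf z\|.$$

Now (14) follows from (17) by induction on $j$.

For the remaining estimates, Lem. 5 shows that $\zeta$ is bounded and that $b_k+\|\mathbf u_k-\mathbf z\|_\infty\le C\zeta$. Taylor's theorem gives

$$\|f_k(\mathbf z)-f(\mathbf z)\|_\infty\le C\zeta^{n+1},\qquad \|\nabla f_k(\mathbf z)-\nabla f(\mathbf z)\|_\infty\le C\zeta^n .$$

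Moreover, $\nabla f_k$ is Lipschitz on bounded sets, uniformly in $t$ and $k$, and $\nabla f_k(\mathbf u_k)=A_k$.

We claim that $\|\mathbf w_j-\mathbf z\|_\infty\le C\zeta^{j+1}$ for $j\le n$. This is true for $j=0$. If it holds for some $j<n$, then $\|\nabla f_k-B_k\|\le C\zeta$ along the segment from $\mathbf z(t)$ to $\mathbf w_j(t)$. Thus

$$\|\mathbf q_j\|_\infty\le C\zeta\|\mathbf w_j-\mathbf z\|_\infty+C\zeta^{n+1}\le C\zeta^{j+2},$$

and (17) completes the induction. This proves (15).

Finally, take the unprojected iterates and set $W_j=\nabla_x\mathbf w_j$ and $Z=\nabla_x\phi(\cdot,x)$. Then $W_0=0$, and $W_{j+1}(0)=Z(0)=I$. Differentiating (3) with respect to $x$ gives

$$\tfrac d{dt}(W_{j+1}-Z)=B_k(W_{j+1}-Z)+(\nabla f_k(\mathbf w_j)-B_k)(W_j-Z)+(\nabla f_k(\mathbf w_j)-\nabla f(\mathbf z))Z .$$

By (12) and the preceding bounds, for $j<n$,

$$\|W_{j+1}-Z\|_\infty\le C\zeta\|W_j-Z\|_\infty+C(\zeta^{j+1}+\zeta^n).$$

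Since $\|W_0-Z\|_\infty\le C$, induction gives $\|W_j-Z\|_\infty\le C\zeta^j$ for $j\le n$. This proves (16). ∎

**Proposition 7.** *Alg. 1 satisfies Conditions 1)–3) of Thm. 4.*

**PROOF.** Let $\ell=\frac12\|G\|^2$. Let $w,z,W,Z$ be the values of $\mathcal Q^n\mathbf u_k$, $\phi(\cdot,x)$ and their respective Jacobians, stacked over the sampling times. Then

$$\nabla m_k(x)-\nabla F(x)=W^{\top}(\nabla\ell(w)-\nabla\ell(z))+(W-Z)^{\top}\nabla\ell(z).$$

Since $\nabla\ell$ is locally Lipschitz and $\|\nabla\ell(z)\|\le C\|R(x)\|$, Condition 1) follows from (15) and (16).

Taking $x=x_{k+1}$ in (14) and (15) gives

$$e_{k+1}\le\tfrac12e_k+Ca_k,\qquad e_{k+1}\le C(\xi_k+a_k)^{n+1}.$$

Also $\eta_k\le e_{k+1}+e_k+Ca_k\le C(e_k+a_k)$. Together with Lem. 5, these bounds give Condition 2).

Finally, $a_k\le\Delta_k\le2^\gamma\Delta_{k+1}$ and $2^\gamma<2$. The linear recursion for $e_k$ therefore gives $e_k\le C\Delta_k$ by induction. Then $\eta_k\le C\Delta_k$, and the linear recursion in Lem. 5 gives $r_k\le C\Delta_k$ in the same way. This is Condition 3). ∎

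## 6 Convergence of the Moving-Frame Algorithm

We can now state the main result.

**Theorem 8.** *Let $T>0$ be arbitrary and let Assumption 1 hold for some $n\ge1$. Run Alg. 1 from any $x_0\in X$ and continuous $\mathbf u_0:\Gamma\to D$, with any parameters satisfying (6).*

*a) The values $F(x_k)$ converge, every accumulation point of $x_k$ is an exact KKT point of Problem (2), and*

$$\|\mathbf u_k-\phi(\cdot,x_k)\|_\infty\le C\Delta_k^{n+1},\qquad \min_{j\le k}\chi(x_j)\le C(k+1)^{\gamma-1}.$$

*Suppose in addition that $F$ is $\mu$-strongly convex in a neighborhood in $X$ of an accumulation point $x^*$. Let $\mathbf u^*=\phi(\cdot,x^*)$.*

*b) With plain steps, for any $\nu\in(0,1)$ such that $\nu\ge\max\{|1-\alpha\mu|,|1-\alpha K_F|\}$,*

$$\|x_k-x^*\|+\|\mathbf u_k-\mathbf u^*\|_\infty\le C\nu^k .$$

*c) Let $\kappa=n+1$ if $F(x^*)=0$, and $\kappa=n$ otherwise. With refined steps and $\kappa\ge2$,*

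$$\|x_k-x^*\|+\|\mathbf u_k-\mathbf u^*\|_\infty\le C\exp(-c\kappa^k).$$

*If $F$ is $\mu$-strongly convex on all of $X$, then $x^*$ is the global minimizer and all constants are independent of the initialization.*

**PROOF.** By Prop. 7, Thm. 4 applies. Statement a) follows from Thm. 4a), Eqn. (7) and continuity of $\chi$. Since $\|\mathbf u_k-\mathbf u^*\|_\infty\le CE_k$, statement b) follows from Thm. 4b).

For c), write the bound of Thm. 4c) as $E_{k+1}\le C_2E_k^\kappa$, and let $\tilde E_k=C_2^{1/(\kappa-1)}E_k$. For some $k_0$, we have $\tilde E_{k_0}\le1/2$ and $\tilde E_{k+1}\le\tilde E_k^\kappa$ for all $k\ge k_0$. Hence $\tilde E_k\le2^{-\kappa^{k-k_0}}$.

The last assertion follows from Remark 1. Indeed, $E_k$ is uniformly bounded, and $E_k\le C\Delta_k$ after a uniformly bounded number of iterations. ∎

The next corollary gives the direct comparison with [1].

**Corollary 9.** *Assume the hypotheses of [1, Thm. 15], with $J$ windows, penalty $\lambda$ and convexity modulus $\mu>0$. Let $F_\lambda$ be the penalized loss evaluated on the exact solutions in each window. Then Alg. 1 applied to this loss, with $n=1$, plain steps and any parameters (6), converges from every initialization to the exact minimizer of $F_\lambda$ at the rate in Thm. 8b).*

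**PROOF.** Stack the $J$ window states and $\theta$ into one system, and append the residuals $\sqrt{2\lambda}(\mathbf u_j(T)-\mathbf u_{j+1}(0))$ to $G$. By [1, Thm. 8], each window state remains in a known ball, so Assumption 1 holds with $n=1$. By the same theorem, the losses used in [1] converge pointwise to $F_\lambda$ as their Picard order tends to infinity. Thus $F_\lambda$ is $\mu$-strongly convex, and Thm. 8 applies. ∎

For $J=1$, $F_\lambda$ is the loss in (2). For longer horizons, Thm. 8 may be applied to (2) directly.

## 7 Optimality of the Order of Convergence

We now compare Alg. 1 with all methods that use the same information. A *sweep method of order $n$* is a deterministic rule which knows $T,X,D$ and $G$. For $k=0,1,\dots$, it outputs an estimate $x_k$, selects a continuous curve $\mathbf u_k$, and then receives $\nabla^jf(t,\mathbf u_k(t))$ for all $t\in\Gamma$ and $0\le j\le n$. Computation between sweeps is unrestricted. For example, the method may solve linearized differential equations exactly and may use all previous sweeps.

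Lower bounds of order $\log\log(1/\varepsilon)$ are known for optimization with pointwise derivative oracles [15,16], and we use the same resisting-oracle principle. A sweep, however, samples a continuum of points and may pass through every parameter value. We handle this by controlling the time that the curves spend near the minimizer.

**Theorem 10.** *Let $n\ge1$ and $\kappa\in\{n,n+1\}$. There is $\epsilon\in(0,1)$ with the following property. For every sweep method of order $n$, there is a problem satisfying Assumption 1, with $d=2$, $T=1$ and $F$ strongly convex with modulus $1/2$, whose minimizer satisfies*

$$\|x_k-x^*\|\ge\tfrac12\,\epsilon^{1+\kappa+\dots+\kappa^k}\qquad\text{for all }k\ge0 .$$

*The derivatives $\nabla^jf$, $0\le j\le n$, and the Lipschitz constant of $\nabla^nf$ are bounded by $1/10$. If $\kappa=n+1$, then $F(x^*)=0$.*

**PROOF.** Let $s=n+1-\kappa\in\{0,1\}$. Consider the system

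$$\dot v=h(t,\theta),\qquad\dot\theta=0,\qquad X=\{0\}\times[-1,1],\qquad D=[-1,1]^2,$$

so that $v(1)=H(\theta):=\int_0^1h(t,\theta)dt$.

If $s=0$, take $G=\theta+v(1)$, which gives $F=\frac12(\theta+H(\theta))^2$. If $s=1$, take $G=(\theta,\sqrt{2+2v(1)})$, modified smoothly for $v(1)<-1/2$. When $|H|\le1/10$, this gives $F=\frac12\theta^2+1+H(\theta)$.

Fix a smooth $\psi$ supported in $(-1,1)$, with $\psi(z)=z^s$ on $[-\frac12,\frac12]$. Let $M\ge1$ bound $\psi$ and its first $n+1$ derivatives. Set

$$\epsilon=\frac1{600M},\qquad l_0=1,\qquad l_{k+1}=\epsilon l_k^\kappa .$$

**Construction.** Let $\vartheta_j$ be the $\theta$-component of $\mathbf u_j$. For an interval $\Lambda$, define the occupation time

$$O_k(\Lambda)=\sum_{j<k}\operatorname{meas}\{t:\vartheta_j(t)\in\Lambda\}.$$

We construct functions $h_k$ and nested intervals $\Lambda_k=[z_k-l_k,z_k+l_k]$ with $O_k(\Lambda_k)\le1/3$, starting from $z_0=0$.

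At stage $k$, run the method for $k$ sweeps with $h=h_0+\dots+h_{k-1}$, to obtain $x_k$ and $\mathbf u_k$. Consider the five closed intervals of half-length $l_{k+1}$ centered at $z_k+3il_{k+1}$, $i=1,\dots,5$. They are disjoint and lie in the middle half of $\Lambda_k$. At least four do not contain the $\theta$-component of $x_k$. Since $O_{k+1}(\Lambda_k)\le4/3$, one of these has $O_{k+1}\le1/3$. Call it $\Lambda_{k+1}$.

The set of times at which $\vartheta_j(t)\in\Lambda_k$ for some $j<k$ is closed and has measure at most $1/3$. Choose a smooth $\omega_k:[0,1]\to[0,2]$ which vanishes on this set and has integral $1$. Define

$$h_k(t,\theta)=-(z_{k+1}-z_k)\,\omega_k(t)\,l_k^s\,\psi\Big(\frac{\theta-z_k}{l_k}\Big).$$

This function and all its $\theta$-derivatives vanish along $\mathbf u_0,\dots,\mathbf u_{k-1}$. Adding it therefore leaves $x_j$ and $\mathbf u_j$ unchanged for $j\le k$, so the stages are consistent.

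**Regularity.** Since $|z_{k+1}-z_k|\le15\epsilon l_k^\kappa$, we have

$$|\partial_\theta^jh_k|\le30M\epsilon\,l_k^{n+1-j}=\tfrac1{20}l_k^{n+1-j},\qquad j\le n+1 .$$

As $\sum l_k\le2$, the series $h=\sum h_k$ and its first $n$ derivatives in $\theta$ converge uniformly, with sums bounded by $1/10$.

Since $n+1\ge2$, the function $\partial_\theta^{n+1}h_k$ vanishes outside $\Lambda_k$ and on its middle half. At each $\theta$, at most one of these functions is therefore nonzero. Thus the $n$-th derivative of every partial sum is $\frac1{10}$-Lipschitz, and so is $\partial_\theta^nh$. Assumption 1 holds, and on this $h$ the method produces exactly the estimates and curves constructed above.

We have $|H|,|H'|\le1/10$, and $|H''|\le1/10$ almost everywhere. If $s=0$, then $F''=(1+H')^2+(\theta+H)H''\ge0.7$ almost everywhere on $[-1,1]$. If $s=1$, then $F''\ge0.9$. Hence $F$ has the stated strong convexity.

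**Location of the Minimizer.** Let $\theta^*=\lim z_k$. This point lies in the middle half of every $\Lambda_k$, where $\partial_\theta^sh_k=-(z_{k+1}-z_k)\omega_k$. Consequently,

$$H^{(s)}(\theta^*)=-\sum_k(z_{k+1}-z_k)=-\theta^* .$$

This gives $F(\theta^*)=0$ if $s=0$, and $F'(\theta^*)=0$ if $s=1$. In both cases $x^*=(0,\theta^*)$ is the minimizer. The $\theta$-component of $x_k$ lies outside $\Lambda_{k+1}$, so

$$\|x_k-x^*\|\ge\tfrac12l_{k+1}=\tfrac12\epsilon^{1+\kappa+\dots+\kappa^k}. \qquad ∎$$

For $\kappa\ge2$, this lower bound is at least $\frac12\epsilon^{2\kappa^k}$. Accuracy $\varepsilon$ then requires $\log_\kappa\log(1/\varepsilon)-O(1)$ sweeps, which matches Thm. 8c). For $n=1$ and noisy data, the bound is $\frac12\epsilon^{k+1}$. In that case, the linear convergence of Thm. 8b) cannot be replaced by a superlinear guarantee.

**Remark 2.** Optimality is relative to the class in Assumption 1, which requires only continuity in time. If a method holds $\theta$ constant during each sweep, as those of [1] do, then $O_k(\Lambda_k)$ is an integer and hence zero. We may then take $\omega_k\equiv1$, and the problem in Thm. 10 is autonomous.

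## 8 Conclusion

Writing the Picard operator in an iteratively updated frame removes the bias of gradient-contractive estimation, along with its requirements of short windows, high Picard order and convexity. Near a nondegenerate minimizer, plain steps match the rate of exact gradient descent, and refined steps attain the best order available from sweeps of the vector field.

As in [1], quadratures are treated as exact. Without convexity, the guarantee is stationarity rather than global optimality. The constants in our estimates, and hence our bound on the initial transient, grow rapidly with $KT$. We have not optimized this dependence or tested the algorithm numerically.
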